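# The price of the distributional transform – sharp detection boundaries for copula based independence tests with discrete marginals

Claude

*Autonomous unpublished manuscript*

**Abstract.** The copula versions of distance multivariance and dHSIC evaluate a dependence measure on a Monte Carlo distributional transform of the data. In two discrete settings we determine the best asymptotic performance of any independence test which sees only this transformed sample.

First, fix $n$ variables with at most $k_1,\dots,k_n$ values and arbitrary unknown marginals, and measure dependence by the squared Hellinger distance to the product of the marginals. For sample size $N$ the minimax detection boundary is $\frac{\kappa}{2}\frac{\log N}{N}$ with $\kappa=\sum_i\lfloor (k_i-1)/2\rfloor$, unless all variables are binary, in which case it is $(n-1)\frac{\log\log N}{N}$. The original sample requires no logarithmic factor. For $\kappa\ge1$ the boundary doubles if one uses ranks with random tie-breaking, or even the exact distributional transform.

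Second, the dependence of $n$ Bernstein's coins can be detected from the transformed sample precisely up to $n\sim 4N/\log_2N$, and from the ranks up to $n\sim 2N/\log_2N$. For the original sample there is no restriction on $n$.

*2020 MSC:* Primary 62G10, Secondary 62H17, 62C20

## 1 Introduction

Randomization is a convenient way to remove ties. Böttcher [4] uses it to construct a copula version of any dependence measure: the sample is replaced by a Monte Carlo version of its distributional transform [15], and the measure is evaluated on the result. For distance multivariance [5] and dHSIC [13] this yields consistent tests with the known null limits, whatever the marginals are. It is pointed out in [4] that the added randomness may blur a dependence, and simulations with Bernoulli marginals and Bernstein's coins show a loss of power. The selection of better kernels is listed there as a task for future work.

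This raises the question of how much of the loss is caused by the measure and how much by the transform. The population version gives no hint, since the variables can be recovered from their distributional transforms. But this recovery uses the marginals, and the test no longer sees them.

We answer the question by lower bounds for all tests based on the transformed sample, and by tests which attain these bounds including the constant. The results are collected below. The first two rows give the smallest uniformly detectable value of $N$ times the squared Hellinger dependence, for tables of a fixed format. The last row gives the largest number of Bernstein's coins whose dependence can be detected.

| | original sample | empirical transform | exact transform | randomized ranks |
|---|---|---|---|---|
| all $k_i=2$ | any divergent sequence | $(n-1)\log\log N$ | $(n-1)\log\log N$ | $(n-1)\log\log N$ |
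| some $k_i\ge3$ | any divergent sequence | $\frac\kappa2\log N$ | $\kappa\log N$ | $\kappa\log N$ |
| coins | unrestricted | $4N/\log_2N$ | unrestricted | $2N/\log_2N$ |

With fixed kernels the tests of [4] miss some dependencies of any size $o(N^{-1/2})$ (Theorem 3.3). Thus for tables they can be improved by a factor of almost $\sqrt N$, but the remaining logarithm cannot be removed by any choice of measure, kernel or p-value method applied to the transformed sample. Moreover, the empirical and the exact transform give the same null limits in [4], but neither dominates the other as a statistical experiment.

The effect of random tie-breaking on linear rank tests is classical, see [14, 6, 3]. In particular, Behnen [3] proves the local asymptotic superiority of averaged scores over randomized ranks. These works compare given statistics. We are not aware of an earlier sharp bound for the class of all tests. Tests which keep the tie pattern, such as those of [10], are not subject to our lower bounds.

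Technically the closest results concern signals at unknown locations. Sharp boundaries for scans over intervals and rectangles are given in [2, 7, 17], and rank scans are studied in [1]. The contrast between $\log\log N$ for one unknown change-point and $\log N$ for several is known for sequences with piecewise constant mean [8, 16]. From this literature we take the use of multiscale approximating families, see especially Walther [17], and the truncated second moment method [12]. Maximizing a table statistic over partitions of the ranks was proposed, and shown to be consistent, by Heller et al. [11]. New here are the constants for entire tables of any fixed format, the thresholds for the coins, and the analysis of the information which the Monte Carlo transform carries beyond the ranks.

Section 2 describes the observation schemes. Tables are treated in Section 3 and Bernstein's coins in Section 4. Section 5 gives a summary and outlook, and the longer proofs follow in Section 6.

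## 2 Tests based on transformed samples

### 2.1 Three observation schemes

Let $n\ge2$ and let $\boldsymbol X=(X_1,\dots,X_n)$ have law $P$, where $X_i$ takes at most $k_i\geq 2$ real values. All transforms below are invariant under strictly increasing maps, so we may label the values $1,\dots,k_i$. Let $\boldsymbol X^{(1)},\dots,\boldsymbol X^{(N)}$ be independent copies of $\boldsymbol X$, and set

$$m_i(a):=\#\{l:X_i^{(l)}=a\},\qquad b_i(a):=m_i(1)+\dots+m_i(a),\qquad b_i(0):=0 .$$

Let $U_i^{(l)}$ be independent uniform variables on $[0,1]$, independent of the sample. In each scheme one observes an $N\times n$ array. If $X_i^{(l)}=a$, its entry $(l,i)$ is

- in the **empirical scheme**: $\big(b_i(a-1)+U_i^{(l)}m_i(a)\big)/N$,
- in the **exact scheme**: $\mathbb P(X_i<a)+U_i^{(l)}\,\mathbb P(X_i=a)$,
- in the **rank scheme**: the rank $R_i^{(l)}$ of either of these numbers within column $i$.

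The first array is the one on which the estimators of [4] are evaluated. The second consists of independent samples of the checkerboard copula. The third consists of the ranks with random tie-breaking, and it is a function of each of the other two.

A *test* is any measurable function of the observed array with values in $[0,1]$. This covers every dependence measure, as well as kernel selection and resampling performed after the transform. A test is not given the marginals, the counts $m_i$ or the variables $U_i^{(l)}$.

We write $c,C$ for positive constants which do not depend on $N$ or $P$. In the setting of Section 3 they may depend on $n$, on the $k_i$ and on other fixed parameters. Intervals of ranks are understood as sets of integers.

### 2.2 What remains of the ties

In the first two schemes let $V_i=(V_{i,1}<\dots<V_{i,N})$ be the sorted column $i$. The array is then equivalent to $(V,R)$. Denote by $\Lambda$ the law of a sorted uniform sample of size $N$, and let

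$$Z_i:=\big\{y\in\{0,\dots,N\}:\ \#\{r:V_{i,r}\le y/N\}=y\big\}$$

be the set of grid zeros of the empirical process of column $i$. For integers $m_a\ge0$ with sum $M$, Stirling's formula $m!\asymp\sqrt{m+1}\,(m/e)^m$ gives

$$\pi(m_1,\dots,m_k):=\frac{M!}{M^M}\prod_a\frac{m_a^{m_a}}{m_a!}\asymp\Big(\frac{M+1}{\prod_a(m_a+1)}\Big)^{1/2}.\tag{2.1}$$

This is the probability that a multinomial vector with mean $(m_1,\dots,m_k)$ equals its mean.

**Theorem 2.1.**

1. If $P$ is a product measure, then $R_1,\dots,R_n$ are independent uniform permutations, and they are independent of $(b,V)$.
2. In the exact scheme $V_i$ has law $\Lambda$. In the empirical scheme, given the counts, $V_i$ has the $\Lambda$-density $\mathbf 1\{b_i(a)\in Z_i\text{ for all }a\}/\pi(m_i)$.
3. In the empirical scheme $\mathbb P(y\in Z_i\mid b_i)\le C(1+\min_a|y-b_i(a)|)^{-1/2}$. In particular $\mathbb E|Z_i|\le C\sqrt N$.

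*Proof.* Under a product measure the columns are independent. The pairs $(X_i^{(l)},U_i^{(l)})$ of a column are independent, identically distributed and almost surely distinct. Hence their lexicographic ranks are uniform and independent of the sorted pairs, which determine $(b_i,V_i)$.

The exact transform is uniformly distributed [15]. The empirical transform places $m_i(a)$ independent uniform points in $(b_i(a-1)/N,b_i(a)/N]$. This is a uniform sample conditioned on these occupation numbers.

Finally, for $0\le j\le m_i(a)$ the event $b_i(a-1)+j\in Z_i$ has conditional probability $\pi(j,m_i(a)-j)$, and (2.1) applies. ∎

Thus the empirical transform hides the true class boundaries among about $N^{1/2}$ candidates, and the other schemes hide them among $N$ candidates. Accordingly we set

$$d:=\tfrac12\ \text{ in the empirical scheme},\qquad d:=1\ \text{ in the exact and the rank scheme}.$$

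## 3 Tables of a fixed format

Let $P_\otimes$ be the product of the marginals of $P$, and set

$$h^2(P):=\sum_x\Big(\sqrt{P(x)}-\sqrt{P_\otimes(x)}\Big)^2 .$$

If $f$ is the density of the checkerboard copula, then $h^2(P)=\int(\sqrt f-1)^2$, which is the quantity behind the Hellinger correlation [9]. So the population transform leaves this measure of dependence unchanged.

For a given scheme define the minimax risk

$$\mathcal R_N(\rho):=\inf_\varphi\Big[\sup_{P=P_\otimes}\mathbb E_P\varphi+\sup_{h^2(P)\ge\rho}\mathbb E_P(1-\varphi)\Big].$$

Here $\varphi$ runs over all tests and $P$ over the laws on $\prod_i\{1,\dots,k_i\}$. We call $\rho_N^*$ the *detection boundary* if, for every $\varepsilon\in(0,1)$,

$$\mathcal R_N((1-\varepsilon)\rho_N^*)\to1\qquad\text{and}\qquad\mathcal R_N((1+\varepsilon)\rho_N^*)\to0 .$$

**Theorem 3.1 (Detection boundaries).** Fix $n\ge2$ and $k_1,\dots,k_n\ge2$. Set $\kappa_i:=\lfloor(k_i-1)/2\rfloor$ and $\kappa:=\sum_i\kappa_i$.

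1. For tests based on the original sample, $\mathcal R_N(\rho_N)\to0$ whenever $N\rho_N\to\infty$.
2. If $\kappa\ge1$, the detection boundary of each of the three schemes is $d\kappa\,\dfrac{\log N}{N}$.
3. If $\kappa=0$, the detection boundary of each of the three schemes is $(n-1)\dfrac{\log\log N}{N}$.

The first statement is the usual parametric rate and is included for comparison. The proof is given in Sections 6.1–6.4. Here we describe the optimal tests.

Let $I=(I_i(a))$ be a family such that, for each $i$, the sets $I_i(1),\dots,I_i(k_i)\subset\{1,\dots,N\}$ are disjoint. Define observed counts, expected counts and a statistic by

$$t_x:=\#\{l:R_i^{(l)}\in I_i(x_i)\text{ for all }i\},\qquad \tau_x:=N\prod_i\frac{|I_i(x_i)|}{N},\qquad H(I):=\sum_x\big(\sqrt{t_x}-\sqrt{\tau_x}\big)^2 .$$

Fix $\delta\in(0,\frac14)$. Consider integers $0=b(0)\le\dots\le b(k)=N$ with increments $m(a)$. If $m(a)\ge1$, assign to class $a$ the *scale* $s_a:=\lfloor\log_2m(a)\rfloor$ and the *mesh* $\Delta_a:=\max(1,\lfloor\delta2^{s_a}\rfloor)$. Round the end points of $(b(a-1),b(a)]$ inwards to multiples of $\Delta_a$. The resulting interval $I^b(a)$ has at least $(1-2\delta)m(a)$ elements. Empty classes stay empty.

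For a set $Z\subset\{0,\dots,N\}$ containing $0$ and $N$, let $\mathcal N_k(Z)$ be the set of all $I^b$ for which every $b(a)$ lies in $Z$. Put $\mathcal N:=\prod_i\mathcal N_{k_i}(Z_i)$. If $d=1$ or $\kappa=0$, replace here each $Z_i$ by $\{0,\dots,N\}$, so that only the ranks are used. With $\theta\in(0,1)$, the test rejects if

$$\max_{I\in\mathcal N}H(I)>\begin{cases}\theta^{-1}\log(|\mathcal N|\log N)&\text{if }\kappa\ge1,\\ (n-1+\delta)\log\log N&\text{if }\kappa=0.\end{cases}\tag{3.1}$$

**Remark 3.2 (Meaning of the constants).** A variable with $k_i$ values can have $\kappa_i$ rare values, each enclosed by two frequent ones. Every such value has to be found among $N^d$ positions, which costs $d\log N$. The rare value of a binary variable sits at an end of $[0,1]$, so only the order of magnitude of its probability is unknown. The hardest alternatives then have an empty corner cell. Fixing the volume of this cell leaves $n-1$ free scales, each with about $\log N$ possible values.

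The next result shows how far the tests of [4] are from these boundaries. We write ${}^N\!M$, ${}^N\overline M$ and ${}^N\!dHSIC$ for sample distance multivariance, its total version and sample dHSIC, as in [4].

**Theorem 3.3 (Fixed kernels).** Fix $n$ and the kernels, and let $S_N$ be one of $\sqrt N\cdot{}^N\!M$, $\sqrt N\cdot{}^N\overline M$ and $(N\cdot{}^N\!dHSIC)^{1/2}$. Let $X_1=\dots=X_n$ be Bernoulli distributed with parameter $p_N=o(N^{-1/2})$. Then $h^2(P)\ge(1-o(1))p_N$, but $S_N$ evaluated on the empirical transform has the same limit law as on a uniform sample from $[0,1]^n$. Hence the test which takes its critical value from this limit has asymptotic power equal to its level.

*Proof.* The cell $(1,\dots,1)$ contributes $(p_N^{1/2}-p_N^{n/2})^2$ to $h^2(P)$.

The statistic $S_N/\sqrt N$ is the Hilbert space norm of a finite linear combination of tensor products of sample means. The features being averaged are bounded on $[0,1]^n$: they are tensor products of the functions $t\mapsto e^{\mathrm ix_it}-1$, square integrable for the weight measures of multivariance, or of the kernel features of dHSIC. Thus replacing one row changes $S_N$ by at most $C/\sqrt N$.

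If $m$ observations equal $(1,\dots,1)$, the other transformed rows are independent and uniform on $[0,1-m/N]^n$. This law has total variation distance at most $nm/N$ from the uniform law on $[0,1]^n$. So the array can be coupled with a uniform sample such that the expected number of different rows is at most $(n+1)Np_N=o(\sqrt N)$. The two values of $S_N$ then differ by $o_{\mathbb P}(1)$.

For a uniform sample $S_N^2$ converges in law to a Gaussian quadratic form [5, 13], which has a continuous distribution function. This gives the last statement. ∎

## 4 Bernstein's coins

The hard alternatives of Section 3 are weak and involve rare values. We now show that the transform can also erase a deterministic relation between fair coins.

Let $P^*$ be the uniform law on $\{x\in\{0,1\}^n:\sum_ix_i\text{ is odd}\}$. Any $n-1$ coordinates are independent fair coins, and $h^2(P^*)=2-\sqrt2$ for every $n$. The case $n=3$ is the example in [4, Section 5]. We say that $P^*$ is *detectable* if there are tests whose power at $P^*$ tends to one and whose size, over all product measures on $\{0,1\}^n$, tends to zero.

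**Theorem 4.1 (Largest detectable order).** Let $N\to\infty$, $n=n_N\ge3$ and $\varepsilon\in(0,1)$. Set $n^*:=4N/\log_2N$ for the empirical scheme and $n^*:=2N/\log_2N$ for the rank scheme.

1. From the original sample and in the exact scheme, $P^*$ is detectable for every sequence $n_N$.
2. In the empirical and the rank scheme, $P^*$ is detectable if $n\le(1-\varepsilon)n^*$.
3. In these two schemes, if $n\ge(1+\varepsilon)n^*$, the total variation distance between the laws of the array under $P^*$ and under independent fair coins tends to zero.

*Proof of the first statement.* In the exact scheme, reject if every row has an odd number of entries above $\frac12$. The size is $2^{-N}$ and the power is one.

For the original sample, reject if all row sums are odd and the last column contains between $N/4$ and $3N/4$ ones. The power tends to one. Conditioning on the other columns and on the number of ones bounds the size by $1/\binom N{\lceil N/4\rceil}$. ∎

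The other statements are proved in Section 6.5. In terms of sample size, the threshold for $n$ coins is $N\sim\frac14n\log_2n$ after the empirical transform. Before the transform, any prescribed error probability is reached with a sample size which does not depend on $n$.

## 5 Summary and outlook

We determined the limits of all tests based on one Monte Carlo distributional transform, for tables of a fixed format and for Bernstein's coins. In both settings the loss relative to the original sample is unbounded. The zeros of the empirical process save a factor of two relative to randomized ranks, except for binary tables of fixed dimension.

The following questions remain open.

- How do the boundaries change if a test receives several independent transforms of the same sample? Our lower bounds do not cover this case.
- What is the boundary if the format of the table grows with $N$?
- Can the threshold of Theorem 4.1 be reached in polynomial time? Our test uses an exhaustive search.

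## 6 Technical details

### 6.1 Proof of Theorem 3.1 (upper bounds)

We need a tail bound for $H$ which is uniform in the margins and has no polynomial prefactor in $N$. For a related inequality for $2\times2$ tables see [17, Theorem 4]. Let

$$G(I):=\sum_x\Big(t_x\log\frac{t_x}{\tau_x}-t_x+\tau_x\Big),$$

with $0\log(0/\tau):=0$. Since $\log z\ge2(1-z^{-1/2})$, we have $G\ge H$ term by term.

**Lemma 6.1.** Let $R_1,\dots,R_n$ be independent uniform permutations and $\theta\in(0,1)$. Then $\mathbb E\,e^{\theta G(I)}\le C$ for all $N$ and all deterministic $I$.

*Proof.* In each coordinate, add the uncovered ranks as a further class and delete the empty classes. This can only increase $G$, and the number of cells stays bounded. In this proof let $m_i(a)=|I_i(a)|$, with class $1$ the largest in each coordinate.

Let $\mathcal A$ be the set of cells with at most one coordinate different from $1$. The cell $(1,\dots,1)$ has $\tau_x\ge cN$, and the cell of $\mathcal A$ with $x_i=a\ge2$ has $\tau_x\ge c\,m_i(a)$. By Stirling's formula, a table $t$ with the given margins has probability

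$$\frac{N!}{\prod_xt_x!}\prod_i\frac{\prod_am_i(a)!}{N!}\le Ce^{-G}\,\frac{\sqrt N\prod_i\prod_{a\ge2}\sqrt{m_i(a)}}{\prod_x\sqrt{t_x+1}}\le Ce^{-G}\,\frac{\prod_{x\in\mathcal A}\sqrt{\tau_x}}{\prod_x\sqrt{t_x+1}} .$$

Put $f_\tau(j):=(j+1)^{-1/2}\exp(-(1-\theta)(\sqrt j-\sqrt\tau)^2)$. Using $G\ge H$,

$$\mathbb E\,e^{\theta G}\le C\sum_t\ \prod_{x\in\mathcal A}\sqrt{\tau_x}\,f_{\tau_x}(t_x)\prod_{x\notin\mathcal A}f_{\tau_x}(t_x).$$

Uniformly in $\tau$ and $j$ we have $\sqrt\tau f_\tau(j)\le C$, because $\sqrt{\tau/(j+1)}\le1+|\sqrt j-\sqrt\tau|$. Grouping the terms by $\lfloor\sqrt j\rfloor$ gives $\sum_{j\ge0}f_\tau(j)\le C$. The margins and the entries outside $\mathcal A$ determine the table, so the sum is bounded. ∎

**Lemma 6.2.** Fix the empty classes and the scales of the others. The vectors $b$ with these data and with entries in $Z$ produce at most $C|Z|^{\lfloor(k-1)/2\rfloor}$ different $I^b$. Consequently, for $N\geq2$,

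$$|\mathcal N_k(Z)|\le C|Z|^{\lfloor(k-1)/2\rfloor}(\log N)^{k-1}.$$

*Proof.* Discard the empty classes and treat the others in order of increasing scale, with ties ordered from left to right.

Since $m(a)\le4\Delta_a/\delta$, there are at most $C$ possibilities for $I^b(a)$ once an end point of class $a$ is known up to an error $\Delta_a$. This is so for the leftmost and the rightmost class. It is also so for a class with a previously treated neighbour, because the mesh of that neighbour is at most $\Delta_a$.

For each remaining class we record its left end point, an element of $Z$. These classes are interior and no two of them are adjacent, so there are at most $\lfloor(k-1)/2\rfloor$ of them.

Finally, each scale has $O(\log N)$ possible values, and the largest one has $O(1)$. ∎

**Power.** Let $t^0,\tau^0,H^0$ belong to the true classes $(b_i(a-1),b_i(a)]$, so that $t^0$ is the table of the original sample. A variable $Y\ge0$ whose variance is at most its mean $\mu$ satisfies $\mathbb E(\sqrt Y-\sqrt\mu)^2\le1$. Together with the subadditivity of the squared Hellinger distance over products, this gives

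$$\mathbb E\big\|\sqrt{t^0}-\sqrt{NP}\big\|_2^2\le\prod_ik_i,\qquad\mathbb E\big\|\sqrt{\tau^0}-\sqrt{NP_\otimes}\big\|_2^2\le\sum_ik_i .$$

Hence $\sqrt{H^0}\ge\sqrt{Nh^2(P)}-O_{\mathbb P}(1)$ uniformly in $P$. Under independence Lemma 6.1 applies to $H^0$ conditionally on the counts. Rejecting if $H^0>N\rho_N/4$ therefore proves statement 1.

Now let $I$ consist of the rounded true classes. Then $I\in\mathcal N$ almost surely. Set $\gamma_x:=\prod_i|I_i(x_i)|/m_i(x_i)\ge(1-2\delta)^n$, with $0/0:=1$, so that $\tau_x=\gamma_x\tau_x^0$.

Given the sample, the ranks within the classes are independent uniform orderings. Each observation of cell $x$ is therefore counted in $t_x$ with probability $\gamma_x$, and any two of them with probability at most $\gamma_x^2$. Thus $t_x$ has conditional mean $\gamma_xt_x^0$, and its conditional variance does not exceed this mean. It follows that, uniformly in $P$,

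$$\max_{I\in\mathcal N}\sqrt{H(I)}\ge(1-2\delta)^{n/2}\sqrt{Nh^2(P)}-O_{\mathbb P}(1).\tag{6.1}$$

By Theorem 2.1, $|Z_i|\le N^d\log N$ with probability tending to one, uniformly in $P$. For $\kappa\ge1$, Lemma 6.2 then bounds the critical value in (3.1) by $(\theta^{-1}d\kappa+o(1))\log N$. So in both cases of (3.1), if $\delta$ and $1-\theta$ are small enough in terms of $\varepsilon$, the power tends to one uniformly over $h^2(P)\ge(1+\varepsilon)\rho_N^*$.

**Size for $\kappa\ge1$.** Under independence $R$ is independent of $\mathcal N$. Lemma 6.1 and a union bound show that the size is at most $C/\log N$.

**Size for $\kappa=0$.** Put $\ell:=\log N$, so that $|\mathcal N|\le C\ell^n$. Call $I\in\mathcal N$ *critical* if $\tau_x\in[\ell^{-2n},\ell]$ for some $x$.

For such a cell and large $N$, some $i$ has $|I_i(x_i)|\le N/4$. The other class of coordinate $i$ then has size at least $N/2$ before rounding, and hence $O(1)$ possible scales. Given $i$, $x$ and the other $n-1$ components of $I$, the length $|I_i(x_i)|$ is confined to a range of ratio $\ell^{2n+1}$, which allows $O(\log\ell)$ scales. By Lemma 6.2 there are $O(\ell^{n-1}\log\ell)$ critical families. Lemma 6.1, with $\theta$ close to one, shows that with probability tending to one

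$$\max_{I\text{ critical}}H(I)\le(n-1+\delta)\log\ell\qquad\text{and}\qquad\max_{I\in\mathcal N}G(I)\le(n+\delta)\log\ell .$$

Since $\mathbb Et_x=\tau_x$, with probability $1-O(\ell^{-n})$ all cells of all $I\in\mathcal N$ with $\tau_x<\ell^{-2n}$ are empty. They then contribute $o(1)$ to $H(I)$.

For a cell with $\tau_x>\ell$, the bound on $G$ forces $t_x/\tau_x\to1$ uniformly. By Taylor expansion its term in $G$ is $2+o(1)$ times its term in $H$. Hence every non-critical $I$ has $H(I)\le(\frac12+o(1))(n+\delta)\log\ell$. This is below the critical value because $n/2\le n-1$. ∎

### 6.2 A second moment criterion

For the lower bounds we construct a prior on product measures and a prior on alternatives such that the two mixed laws of the array have total variation distance $o(1)$. This implies $\mathcal R_N\to1$. It suffices to treat the empirical and the exact scheme. We use the following form of a standard argument, in which all objects depend on $N$.

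**Lemma 6.3.** Under $Q_0$ let $Y$ be independent of $(\vartheta,W)$, and let $Q_1$ have density $L_\vartheta(Y)$ with respect to $Q_0$. Under $Q_0$ let $\vartheta'$ be a conditionally independent copy of $\vartheta$ given $W$, and set

$$\Gamma(\vartheta,\vartheta'):=\int L_\vartheta(y)L_{\vartheta'}(y)\,Q_0(Y\in dy).$$

Let $A$ be an event determined by $(\vartheta,W)$, and let $A'$ be the same event for $(\vartheta',W)$. If $Q_1(A)\to1$ and $\limsup\mathbb E_0[\mathbf 1_{A\cap A'}\Gamma]\le1$, then the laws of $(W,Y)$ under $Q_0$ and $Q_1$ have total variation distance $o(1)$.

*Proof.* The variable $\mathbb E_0[\mathbf 1_AL_\vartheta(Y)\mid W,Y]$ has mean $Q_1(A)$ and second moment $\mathbb E_0[\mathbf 1_{A\cap A'}\Gamma]$. So it tends to one in $L^2(Q_0)$. Its $L^1$-distance to the likelihood ratio of $(W,Y)$ is $Q_1(A^c)$. ∎

We also use two elementary facts. First, if a random element $V$ has density $D$ with respect to a probability measure $\Lambda'$, then

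$$\mathbb P(D(V)<z)\le z\qquad\text{and}\qquad\mathbb E\big[\mathbf 1\{V\in E\}/D(V)\big]\le\Lambda'(E).\tag{6.2}$$

Second, let $\beta$ be binomial with parameters $M$ and $p$, where $p$ is uniform on an interval of length at least $z$. The beta integral gives

$$\max_y\mathbb P(\beta=y)\le\frac1{z(M+1)}.\tag{6.3}$$

### 6.3 Proof of Theorem 3.1 (lower bound for $\kappa\ge1$)

**The priors.** Fix $0<\gamma<\gamma'<d$ and $0<\eta<1/(2\max_ik_i)$, and set

$$w:=\frac{\gamma\log N}{\eta N},\qquad\omega:=(\log N)^{-2},\qquad\mathcal J:=\{(i,j):1\le i\le n,\ 1\le j\le\kappa_i\}.$$

For $(i,j)\in\mathcal J$ let $\xi_{ij}$ be independent and uniform on $[j\eta,j\eta+\omega]$. If $\kappa_i\ge1$, let $q_i$ be the law on $\{1,\dots,2\kappa_i+1\}$ whose distribution function equals $\xi_{ij}$ at $2j-1$ and $\xi_{ij}+w$ at $2j$. If $\kappa_i=0$, let $q_i$ give masses $\eta$ and $1-\eta$ to two values, which we label $1$ and $3$. Thus the even values are the rare ones.

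Let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,n\}$, and define

$$\eta_i:=\frac{q_i(1)}{1-\kappa_iw}=\eta+O(\omega),\qquad g_i(x):=\mathbf 1\{x_{i'}\text{ is odd for all }i'\ne i\}\big(\mathbf 1\{x_{i^+}=1\}-\eta_{i^+}\big).$$

For $J\subset\mathcal J$ set

$$P_J(x):=f_J(x)\prod_iq_i(x_i),\qquad f_J(x):=1-\sum_{(i,j)\in J}\big(\mathbf 1\{x_i=2j\}-w\big)g_i(x).$$

For each $x$, at most one product $\mathbf 1\{x_i=2j\}g_i(x)$ is nonzero. Hence $f_J\ge\eta/2$ for large $N$. Every summand is a product of functions of single coordinates, and the factors at $i$ and $i^+$ are centred. So $P_J$ is a probability measure with marginals $q_i$, and $P_\emptyset$ is their product.

Consider the $\kappa$ disjoint events that $x_i=2j$, $x_{i^+}=1$ and all other coordinates are odd. Each has product mass $(1+o(1))w\eta$, and $f_{\mathcal J}=\eta+o(1)$ on it. Therefore, uniformly in the $\xi_{ij}$,

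$$Nh^2(P_{\mathcal J})\ge(1-o(1))\,\kappa\gamma(1-\sqrt\eta)^2\log N .$$

We may take $\gamma$ close to $d$ and $\eta$ small. It remains to show that the mixtures for $J=\emptyset$ and $J=\mathcal J$ are at distance $o(1)$. By the triangle inequality it suffices to compare $J_0:=J$ with $J_1:=J\cup\{(i,j)\}$, where $(i,j)\notin J$. By convexity we may fix all locations except $\xi:=\xi_{ij}$. The estimates below are uniform in the fixed locations.

**Reduction to one column.** We drop the index $i$ from $b_i$, $V_i$ and $Z_i$. Let $Y_r$ consist of the other $n-1$ untransformed coordinates of the observation with rank $r$ in column $i$. The array can be simulated from $(V,Y_1,\dots,Y_N)$ by transforming the other columns, whose marginals are now fixed, and shuffling the rows. So we may reveal these variables.

The law of $(\xi,b,V)$ is the same under both hypotheses. Given these variables, the $Y_r$ are independent. If $b(a-1)<r\le b(a)$, the density of $Y_r$ with respect to $q_-:=\bigotimes_{i'\ne i}q_{i'}$ is $f_{J_0}$ or $f_{J_1}$, evaluated at $x_i=a$.

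Put

$$\beta:=b(2j-1),\qquad m:=b(2j)-\beta,\qquad B:=(\beta,\beta+m],\qquad F:=\{r:|r-j\eta N|\le2\omega N\}.$$

We also reveal $\mathcal G:=(b(a))_{a\ne2j-1,2j}$. By Chebyshev's inequality, the event

$$A_0:=\big\{B\subset F\subset(b(2j-2),b(2j+1)],\ \ 1\le m\le\eta^{-1}\gamma'\log N\big\}$$

has probability tending to one. On $A_0$ the class $a$ of each $r\notin F$ is a function of $\mathcal G$. Extend this function arbitrarily to all values of $\mathcal G$.

We replace the densities of the $Y_r$ as follows.

- For $r\in F$ use the density $1$, except that under $J_1$ we use $1-g_i$ for $r\in B$. On $A_0$ this changes each density by $O(w)$ in $L^1(q_-)$.
- For $r\notin F$ use, under both hypotheses, $f_{J_0}$ with $\xi$ replaced by $j\eta$. On $A_0$, passing from $J_1$ to $J_0$ changes the density by at most $w$ pointwise. This costs $O(w^2)$ in squared Hellinger distance, because the densities are at least $\eta/2$. Replacing $\xi$ moves $\eta_i$ by $O(\omega)$. It costs $O(w\omega)$ in $L^1(q_-)$, because $\eta_i$ only occurs multiplied by factors $\mathbf 1\{x_{i'}=2j'\}-w$ with $i'\ne i$.

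The squared Hellinger distance is at most the $L^1$-distance and is subadditive over products. On $A_0$ the total error in squared Hellinger distance is thus $O(|F|w+Nw^2+Nw\omega)=o(1)$.

After the replacement, the law of $(Y_r)_{r\notin F}$ depends only on $\mathcal G$, so these variables can be dropped. We apply Lemma 6.3 with

$$\vartheta=(\xi,b),\qquad W=(V,\mathcal G),\qquad Y=(Y_r)_{r\in F},\qquad L_\vartheta=\prod_{r\in B\cap F}(1-g_i(Y_r)).$$

We have $\int g_i\,dq_-=0$ and, for large $N$, $\int g_i^2\,dq_-\le\eta_{i^+}(1-\eta_{i^+})\le\eta$. Hence $\Gamma=1$ if $B\cap B'=\emptyset$, and $\Gamma\le e^{\eta m}\le N^{\gamma'}$ on $A_0$. Since $\gamma'<d$, it suffices to find $A\subset A_0$, with probability tending to one, such that

$$\mathbb P\big(A\cap A'\cap\{B\cap B'\ne\emptyset\}\big)\le N^{-d+o(1)}.\tag{6.4}$$

**Exact scheme.** Here $V$ is independent of $\xi$, the vector $\mathcal G$ is a function of $V$, and $B=\{r:\xi<V_r\le\xi+w\}$. So $\xi$ and $\xi'$ are independent, and an overlap requires $|\xi-\xi'|\le w$. This has probability at most $2w/\omega$, which gives (6.4) with $A=A_0$.

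**Empirical scheme.** Condition on a value of $\mathcal G$ compatible with $A_0$. Then $M:=b(2j+1)-b(2j-2)\ge3\omega N$. The pair $(\mathcal G,m)$ is independent of $\xi$. Given $(\mathcal G,m,\xi)$, the count $\beta-b(2j-2)$ is binomial with $M-m$ trials, and its success probability is an affine function of $\xi$ with slope at least one. By (6.3), every pair $(\beta,m)$ allowed in $A_0$ has conditional probability at most $1/(\omega^2N)$.

Let $\Lambda_{\mathcal G}$ be $\Lambda$ conditioned on the event that the entries of $\mathcal G$ lie in $Z$. By Theorem 2.1 and (2.1), the $\Lambda_{\mathcal G}$-density of $V$ given $b$ is at most

$$1/\pi\big(m_i(2j-1),m,m_i(2j+1)\big)\le C\sqrt{N(m+1)} .$$

Let $D$ be the $\Lambda_{\mathcal G}$-density of $V$ given only $\mathcal G$, and put $A:=A_0\cap\{D(V)\ge1/\log N\}$. By (6.2), $\mathbb P(A)\to1$.

If $D(V)\ge1/\log N$, Bayes' formula shows that every allowed pair $(\beta,m)$ has posterior probability at most

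$$\frac{C\sqrt{N\log N}\,\log N}{\omega^2N}=N^{-1/2+o(1)} .$$

A given allowed interval $B$ meets only $O(\log^2N)$ allowed intervals $B'$. This proves (6.4). ∎

### 6.4 Proof of Theorem 3.1 (lower bound for $\kappa=0$)

Fix $0<\gamma<n-1$ and $\eta>0$ such that $\gamma':=(1+\eta)^n\gamma<n-1$. Set $\ell:=\log N$ and $S:=\lfloor\ell/(\log\ell)^2\rfloor$. Let $s_1,\dots,s_{n-1}$ be uniform on $\{1,\dots,S\}$ and $\zeta_1,\dots,\zeta_n$ uniform on $[1,1+\eta]$, all independent. Put $s_n:=-(s_1+\dots+s_{n-1})$ and

$$\bar p_i:=\Big(\frac{\gamma\log\ell}{N}\Big)^{1/n}\ell^{s_i},\qquad p_i:=\bar p_i\zeta_i,\qquad K_p:=\prod_i[0,p_i].$$

Then $p_i=N^{-1/n+o(1)}$ uniformly, and the volume of $K_p$ satisfies $\gamma\log\ell\le N|K_p|\le\gamma'\log\ell$. If $s\ne s'$, then $s_i'<s_i$ for some $i$, and so $N|K_p\cap K_{p'}|\le\gamma'(\log\ell)/\ell\to0$.

In each scheme we shall use alternatives with $h^2(P)\ge(1-o(1))|K_p|$. We shall also find an event $A$ with $Q_1(A)\to1$ such that

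$$\Gamma\le(1+o(1))\,e^{N|K_p\cap K_{p'}|}\ \text{ on }A\cap A',\qquad Q_0\big(A\cap\{s=s'\}\big)\le\ell^{-(n-1)+o(1)}.\tag{6.5}$$

Then $\mathbb E_0[\mathbf 1_{A\cap A'}\Gamma]\le1+o(1)+\ell^{\gamma'-(n-1)+o(1)}\to1$. Since $\gamma$ can be taken close to $n-1$, Lemma 6.3 gives the lower bound.

**Exact scheme.** Let $f_p:=(\mathbf 1_{[0,p]}-p)/(1-p)$ for $p\le\frac12$. Then $1-\prod_if_{p_i}(u_i)$ is the checkerboard density of a binary table with $\mathbb P(X_i=1)=p_i$. Its cell $(1,\dots,1)$ has probability zero, so $h^2(P)\ge|K_p|$.

Let $Y$ be the array, which is a uniform sample under independence. Take $\vartheta=(s,p)$, a trivial $W$, and the sure event $A$. Then

$$\Gamma=\Big(1+\prod_i\frac{p_i\wedge p_i'}{1-p_i\wedge p_i'}\Big)^N\qquad\text{and}\qquad Q_0(s=s')=S^{1-n},$$

which gives (6.5).

**Empirical scheme.** Under the null hypothesis use the product measure with $\mathbb P(X_i=1)=p_i$. Under the alternative condition this measure on $\boldsymbol X\ne(1,\dots,1)$. The marginal probabilities become $(1-o(1))p_i$, so $h^2(P)\ge(1-o(1))|K_p|$.

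Let $\beta_i:=b_i(1)$, $\vartheta=(s,p,\beta)$, $W=V$ and $Y=R$. Then

$$L_\vartheta=(1-|K_p|)^{-N}\mathbf 1_{E_\beta},$$

where $E_\beta$ is the event that no observation has rank at most $\beta_i$ in every coordinate $i$.

Since $Np_i\ge N^{1/2-o(1)}$, the event $A_0:=\{|\beta_i/(Np_i)-1|\le1/\ell\text{ for all }i\}$ has $Q_0$-probability tending to one. Fix $\vartheta,\vartheta'$ satisfying $A_0$, and realize $R$ as the ranks of an auxiliary uniform sample in $[0,1]^n$. By Chernoff's bound, outside an event of probability $O(1/N)$, the $\beta_i$-th smallest value of coordinate $i$ lies between $(1-2/\ell)p_i$ and $(1+2/\ell)p_i$ for all $i$, and likewise for $\vartheta'$.

Up to this exceptional event, $E_\beta\cap E_{\beta'}$ therefore lies between the two events that $(1\pm2/\ell)(K_p\cup K_{p'})$ contains no auxiliary point. As $N|K_p\cup K_{p'}|=O(\log\ell)$, we obtain uniformly

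$$\mathbb P(E_\beta\cap E_{\beta'})=(1+o(1))\,e^{-N|K_p\cup K_{p'}|}.$$

This gives the first part of (6.5). Taking $\vartheta'=\vartheta$ shows that $\mathbb E_0[L_\vartheta\mid\vartheta,V]=1+o(1)$ on $A_0$. So for $A\subset A_0$, the condition $Q_0(A)\to1$ implies $Q_1(A)\to1$.

It remains to show that $V$ reveals little about $s$. Under $Q_0$ and given $s$, it has the $\Lambda^{\otimes n}$-density $D_s=\prod_iD_{s,i}$, where

$$D_{s,i}=\sum_y\mu(y)\frac{\mathbf 1\{y\in Z_i\}}{\pi(y,N-y)}$$

and $\mu$ is the law of $\beta_i$ given $s$. By (6.3), $\max\mu\le1/(\eta N\bar p_i)$. For $y\le y'$, (2.1) gives

$$\frac{\Lambda(y,y'\in Z_i)}{\pi(y,N-y)\,\pi(y',N-y')}=\frac{\pi(y,y'-y,N-y')}{\pi(y,N-y)\,\pi(y',N-y')}\le C\Big(\frac{y'+1}{y'-y+1}\Big)^{1/2}.$$

Summing first over $y\le y'$,

$$\int D_{s,i}^2\,d\Lambda\le C\max\mu\sum_{y'}\mu(y')(y'+1)\le C .$$

Hence $\mathbb E_0D_s(V)\le C$, where $s$ is the true scale vector. The unconditional density of $V$ is the average $D$ of the $D_s$ over the $S^{n-1}$ values of $s$. By Markov's inequality and (6.2),

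$$A:=A_0\cap\{D_s(V)\le\log\ell\}\cap\{D(V)\ge1/\log\ell\}$$

satisfies $Q_0(A)\to1$. On $A$ the posterior probability of the true $s$ is $S^{1-n}D_s/D\le S^{1-n}(\log\ell)^2$. This is the second part of (6.5). ∎

### 6.5 Proof of Theorem 4.1 (statements 2 and 3)

Put $\alpha:=d/2$, so that $n^*=N/(\alpha\log_2N)$. In this subsection the constants do not depend on $n$. If $\beta_i$ is the number of zeros in column $i$ of the original sample, then $X_i^{(l)}=\mathbf 1\{R_i^{(l)}>\beta_i\}$.

**The test.** Let $F:=\{y:|y-N/2|\le\sqrt N\log N\}$. Set $F_i:=F\cap Z_i$ in the empirical scheme and $F_i:=F$ in the rank scheme. Reject if both of the following hold:

- $\prod_i|F_i|\le2^{(1-\varepsilon/2)N}$;
- for some $y\in\prod_iF_i$, the sum $\sum_i\mathbf 1\{R_i^{(l)}>y_i\}$ is odd for every $l$.

Under independence, condition on the $F_i$ and on $R_1,\dots,R_{n-1}$. For a given $y$ the parity condition prescribes the set $\{l:R_n^{(l)}>y_n\}$. It therefore has probability at most $1/\binom N{y_n}=2^{-N+o(N)}$, and the size tends to zero.

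Under $P^*$ each column consists of independent fair coins. Since $n\le N$ eventually, Hoeffding's inequality gives $\beta\in\prod_iF_i$ with probability tending to one. Theorem 2.1 yields $\mathbb E|F_i|\le N^{\alpha+o(1)}$. By the inequality of arithmetic and geometric means and by Markov's inequality, with probability tending to one,

$$\prod_i|F_i|\le\Big(\frac1n\sum_i|F_i|\Big)^n\le N^{(\alpha+o(1))n}\le2^{(1-\varepsilon/2)N}.$$

This proves statement 2.

**The second moment.** For $S\subset[N]:=\{1,\dots,N\}$ and $x\in\{0,1\}^N$ let $\chi_S(x):=(-1)^{\sum_{l\in S}x^{(l)}}$. With respect to independent fair coins, the original sample has under $P^*$ the likelihood ratio

$$\prod_l\Big(1-\prod_i(-1)^{X_i^{(l)}}\Big)=\sum_S(-1)^{|S|}\prod_i\chi_S\big(X_i^{(1)},\dots,X_i^{(N)}\big).$$

The likelihood ratio $L$ of the array is its conditional expectation. Under the null hypothesis the columns are independent, and so

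$$\mathbb E_0L^2=\sum_{S,S'}(-1)^{|S|+|S'|}\phi(S,S')^n,\qquad\phi(S,S'):=\mathbb E[\chi_S(X)\chi_{S'}(X')].$$

Here $X^{(l)}=\mathbf 1\{R^{(l)}>\beta\}$ and $X'^{(l)}=\mathbf 1\{R^{(l)}>\beta'\}$ describe one column, and $R$ is a uniform permutation independent of $(\beta,\beta')$. Both $\beta$ and $\beta'$ are binomial with parameters $N$ and $\frac12$. They are independent in the rank scheme, and conditionally independent copies given $V$ in the empirical scheme.

Since $\phi(\emptyset,\emptyset)=1$, it suffices to show that the sum of $|\phi|^n$ over all other pairs tends to zero. Fix $\delta\in(0,\frac1{20})$ with $(1+\varepsilon)(1-4\delta/\alpha)>1$.

**Step 1: the two counts.** We claim that for all integers $j\ge1$

$$\mathbb P(|\beta-\beta'|<j)\le CjN^{-\alpha+\delta}\qquad\text{and}\qquad\mathbb P(\beta'=\beta+1)\ge cN^{-1/2}.\tag{6.6}$$

In the rank scheme both bounds follow from Stirling's formula. In the empirical scheme the posterior of $\beta$ is

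$$\nu(y)=\frac{u(y)\mathbf 1\{y\in Z\}}{D(V)},\qquad u(y):=\frac{2^{-N}\binom Ny}{\pi(y,N-y)}=\Big(\frac N{2y}\Big)^y\Big(\frac N{2(N-y)}\Big)^{N-y}\le1,$$

where $D$ is the $\Lambda$-density of $V$.

Let $E$ be the event that $\#\{r:V_r\le\frac12\}$ differs from $N/2$ by at most $N^{1/4+\delta}$. Given $\beta$, this count is a constant plus a binomial variable. It has mean $N/2$ and variance at most $|\beta-N/2|$. Apply Hoeffding's inequality to $\{|\beta-N/2|>N^{1/2+\delta}\}$ and Bernstein's inequality on the complement. This gives $\mathbb P(E^c)=O(1/N)$, whereas $\Lambda(E)\le CN^{-1/4+\delta}$. By (6.2),

$$\mathbb E\max_y\nu(y)\le\mathbb P(E^c)+\mathbb E[\mathbf 1_E/D(V)]\le CN^{-1/4+\delta},$$

which implies the first bound.

For the second bound let $\mathcal Y:=\{y:|y-N/2|\le\sqrt N,\ y+1\in Z\}$. For $y\in\mathcal Y$ we have $u(y+1)\ge c$, and hence $\nu(y+1)\ge c\,\nu(y)$. Moreover $\mathbb P(\beta\in\mathcal Y)\ge c$, because $\mathbb P(\beta+1\in Z\mid\beta)=\pi(1,N-\beta-1)\ge1/e$ for $\beta<N$. The Cauchy–Schwarz inequality gives

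$$\mathbb P(\beta'=\beta+1)\ge c\,\mathbb E\sum_{y\in\mathcal Y}\nu(y)^2\ge\frac{c\,\mathbb P(\beta\in\mathcal Y)^2}{2\sqrt N+1}.$$

**Step 2: cancellation.** Say that a set $T\subset[N]$ *splits* a pair if it contains exactly one of its elements. Let $\sigma_j(T)$ be the probability that $T$ splits none of $j$ uniformly chosen disjoint pairs. With $s=\|T\|:=\min(|T|,N-|T|)$ and $N$ large,

$$\sigma_j(T)\le\begin{cases}e^{-N^\delta/4}&\text{if }s\ge N^{1-\delta}\text{ and }j=\lceil N^{2\delta}\rceil,\\ 1-js/(2N)&\text{if }s<N^{1-\delta}\text{ and }j=\lfloor N^{\delta/2}\rfloor.\end{cases}\tag{6.7}$$

In the first case $j\le s/4$, so each pair is split with conditional probability at least $s/(4N)$, given the previous pairs. In the second case one pair is split with probability at least $s/N$, and two pairs with probability at most $5s^2/N^2$. Bonferroni's inequality then gives the bound, since $js/N\to0$.

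Now condition on $\beta,\beta'\in[N/4,3N/4]$, an event whose complement has probability at most $4e^{-N/8}$. Suppose $\beta\le\beta'$; the other case is symmetric. The ranks fall into the three blocks $(0,\beta]$, $(\beta,\beta']$ and $(\beta',N]$. Exchanging the ranks of two observations in different blocks changes the sign of $\chi_S(X)\chi_{S'}(X')$ exactly if the pair is split by

- $S$, for the first and second block;
- $S'$, for the second and third block;
- $S\triangle S'$, for the first and third block.

Fix $j$ disjoint pairs of ranks which connect two given blocks. Exchanging the first split pair is a sign reversing involution on the permutations for which some pair is split. Hence, for $j\le N/4$,

$$\big|\mathbb E[\chi_S(X)\chi_{S'}(X')\mid\beta,\beta']\big|\le\begin{cases}\sigma_j(S\triangle S')&\text{always},\\ \min(\sigma_j(S),\sigma_j(S'))&\text{if }|\beta-\beta'|\ge j.\end{cases}\tag{6.8}$$

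**Step 3: summation.** Let $s:=\max(\|S\|,\|S'\|)$. We use (6.6)–(6.8) and $n\ge(1+\varepsilon)N/(\alpha\log_2N)$. The following four groups cover all pairs.

1. *Pairs with $\|S\triangle S'\|\ge N^{1-\delta}$.* Here $|\phi|\le N^{-2}$ for large $N$. These pairs contribute at most $4^NN^{-2n}\le4^{-N}$.

2. *Pairs with $\|S\triangle S'\|<N^{1-\delta}\le s$.* There are at most $2^{N+o(N)}$ of them, and $|\phi|\le CN^{-\alpha+3\delta}\le N^{-\alpha+4\delta}$. Their contribution is at most $2^{N+o(N)-(1+\varepsilon)(1-4\delta/\alpha)N}$, which tends to zero.

3. *Pairs with $1\le s<N^{1-\delta}$.* For each $s$ there are at most $4(N+1)^{2s}$ of them. Let $j=\lfloor N^{\delta/2}\rfloor$. The second bound in (6.8) applies with probability at least $\frac12$, so $|\phi|\le1-js/(4N)$. The contribution is at most $4\sum_{s\ge1}\exp\big(s\,[2\log(N+1)-nj/(4N)]\big)$. This tends to zero because $nj/(N\log N)\to\infty$.

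4. *Pairs with $s=0$.* We have $\phi(\emptyset,[N])=\phi([N],\emptyset)=0$. The number $\phi([N],[N])=\mathbb E(-1)^{\beta-\beta'}$ is the second moment of a conditional expectation, and hence nonnegative. By (6.6) it is at most $1-cN^{-1/2}$, so its $n$-th power tends to zero.

Thus $\mathbb E_0L^2\to1$, and therefore $\mathbb E_0|L-1|\to0$. This proves statement 3. ∎
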